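\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newcommand{\hd}{\operatorname{hd}}
\newcommand{\tl}{\operatorname{tl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A sharper lower bound for the maximum size of\\ Condorcet domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Condorcet domain is a set of linear orders on which majority voting by an odd number of voters never produces a cycle. Karpov, Markstr\"om, Riis and Zhou found record domains on up to $25$ alternatives and deduced that the maximum size $f(n)$ on $n$ alternatives is $\Omega(2.198139^n)$. Together with Moros they later proved that $f(n)\ge 0.2029\,\Lambda^n$ for all $n$, where $\Lambda=2.234880\ldots$.

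We prove that $f(n)\geq 0.34\,\Lambda^n$ for every $n\ge1$, using peak-pit domains only. The base $\Lambda$ is not improved. The constant is within a factor $1.32$ of the largest one possible, unless the growth rate of $f$ exceeds $\Lambda$. Our construction also gives larger domains than those previously known for each $15\le n\le 25$.
\end{abstract}

%-----------------------------------------------------------
\section{Introduction}
Suppose that an odd number of voters rank a set of alternatives, and that every pair of alternatives is then compared by a majority vote. As Condorcet \cite{Con85} observed, the outcome can contain cycles. A set of rankings from which no such cycle can arise is called a \emph{Condorcet domain}. The larger the domain, the fewer opinions have to be excluded in order to make majority voting consistent. It is therefore natural to ask for the maximum size $f(n)$ of a Condorcet domain on $n$ alternatives. We refer to \cite{PS} for a survey.

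Black's single-peaked domain \cite{black} has $2^{n-1}$ orders. Abello and Johnson \cite{AJ84} showed that this is not the maximum, and Fishburn \cite{Fish96} reached a growth rate above $2$ by combining his alternating and replacement schemes. Raz \cite{Raz} proved an exponential upper bound. The base of the lower bound was raised to $2.1890$ by Karpov and Slinko \cite{KS} and to $2.1973$ in \cite{coherent}. The exact value of $f(n)$ is known for $n\le 8$ \cite{LMR}.

Two recent papers are closest to this one. Karpov, Markstr\"om, Riis and Zhou \cite{KMRZ} obtained record domains for $9\le n\le 25$ from a large computer search, and deduced that $\lim f(n)^{1/n}\ge 2.198139$. The same authors and Moros \cite{spin} then introduced \emph{spin domains}. When $n$ is a power of two, their balanced spin domain has size asymptotic to $0.2376\ldots\times\Lambda^n$, with $\Lambda=2.234880\ldots$. For general $n$ they proved
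\[
f(n)\ge 0.2029\,\Lambda^n .
\]
For powers of two they also report the constant $0.30484$, obtained by altering the first and the last alternative.

The main result of this paper, Theorem~\ref{thm:main}, is that
\[
f(n)\ge 0.34\,\Lambda^n\qquad\text{for every } n\ge 1 .
\]
This strengthens the bounds of both papers. The gain over \cite{spin} is a factor of more than $1.67$, but it is only a constant factor: we have not been able to raise the base, and the bound $\lim f(n)^{1/n}\ge\Lambda$ is due to \cite{spin}. There is little room left in the constant, since any value above $1/\Lambda=0.447\ldots$ would force a larger base. We also improve the records of \cite{KMRZ} for all $15\le n\le 25$, by about $16\%$ at $n=25$.

Our domains are built with the join of \cite{spin}, which extends the concatenation and shuffle scheme of \cite{KS}. We add two ingredients. The first is a set of small end pieces, which are attached on both sides of a sequence of spin domains. The second is the fact that, after normalisation, a balanced spin domain acts on these pieces as a positive contraction of a Hilbert space. This bounds the total loss from inserting any number of balanced spin domains in our scheme, and reduces the theorem to sixteen explicit cases. No computer search is involved.

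\subsection{Overview}
Section~\ref{sec:def} fixes the terminology. Section~\ref{sec:join} recalls the join and describes it by linear operators. In Section~\ref{sec:results} we construct the end pieces and the new domains for $n\le 25$. Section~\ref{sec:asym} contains the proof of the bound for all $n$. Section~\ref{sec:summary} compares the bounds and lists two open problems. Intermediate values for the calculations are given in Appendix~A.

%-----------------------------------------------------------
\section{Definitions and Notation}
\label{sec:def}
We write a linear order on a finite set of alternatives as a word, with the best alternative first. A \emph{domain} is a non-empty set of linear orders on the same alternatives. It is \emph{peak-pit} if each triple of alternatives has a member which is never ranked first within the triple, or a member which is never ranked last within it. By Sen's theorem \cite{Sen}, peak-pit domains are Condorcet domains. As in \cite{KS}, $h(n)$ denotes the maximum size of a peak-pit domain on $n$ alternatives, so $h(n)\le f(n)$.

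Fishburn \cite{Fish96b} proved that $f(n+m-1)\ge f(n)f(m)$. Consequently $\lambda=\lim f(n)^{1/n}$ exists, and
\begin{equation}\label{eq:fish}
f(n)\le\lambda^{n-1}\qquad(n\ge1).
\end{equation}

A \emph{chained domain} is a peak-pit domain together with a division of its alternatives into two non-empty ordered lists, called chain $0$ and chain $1$. The orders of the domain need not agree with these lists. The \emph{head} of an order $\pi$ is its longest prefix which is an initial segment of a chain. The \emph{tail} is its longest suffix which is a final segment of a chain. Their lengths, which may be zero, are denoted by $\hd\pi$ and $\tl\pi$. The \emph{dual} $\overline{\mathcal D}$ of a chained domain $\mathcal D$ is obtained by reversing all orders and both chains. It is again a chained domain, and heads and tails are interchanged.

An order is \emph{sorted} if it consists of one entire chain followed by the other. An \emph{$m$-block} is a chained domain in which both chains have length $m$ and which contains both sorted orders.

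We identify a real polynomial in $z$ with its sequence of coefficients $(p_0,p_1,\dots)$, and hence with a vector in $\ell^2$. Throughout, $\zeta=1+z$. By Vandermonde's identity,
\begin{equation}\label{eq:vdm}
\ip{\zeta^i}{\zeta^j}=\binom{i+j}{i}.
\end{equation}
The \emph{head polynomial} of a chained domain $\mathcal D$ is
\begin{equation}\label{eq:head}
p_{\mathcal D}=\sum_{\pi\in\mathcal D}\zeta^{\hd\pi}=|\mathcal D|+z\sum_{j\ge1}b_j\zeta^{j-1},
\end{equation}
where $b_j$ is the number of orders with $\hd\pi\ge j$. For vectors $x$ and $y$, we let $x\otimes y$ be the operator $p\mapsto\ip{y}{p}x$.

%-----------------------------------------------------------
\section{Joins of Condorcet Domains}
\label{sec:join}
Let $\mathcal L$ and $\mathcal R$ be chained domains on disjoint sets. Take $\alpha\in\mathcal L$ and $\beta\in\mathcal R$, and write $\alpha=\alpha'\alpha''$ and $\beta=\beta'\beta''$, where $\alpha''$ is the tail of $\alpha$ and $\beta'$ is the head of $\beta$. A \emph{merge} of $\alpha$ and $\beta$ is an order $\alpha'W\beta''$ in which $W$ is a shuffle of $\alpha''$ and $\beta'$. The \emph{join} $\mathcal L\vee\mathcal R$ is the set of all merges. Its chain $c$ is chain $c$ of $\mathcal L$ followed by chain $c$ of $\mathcal R$. This is the join of \cite[Lemma 2.2]{spin}. We include a proof of its basic property, since we apply it to general chained domains.

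\begin{prop}\label{prop:join}
The join $\mathcal L\vee\mathcal R$ is a chained domain, and
$|\mathcal L\vee\mathcal R|=\ip{p_{\overline{\mathcal L}}}{p_{\mathcal R}}$.
The join of an $m$-block and an $m'$-block is an $(m+m')$-block.
\end{prop}
\begin{proof}
A triple contained in one side keeps its never condition. Let $a,a'$ be alternatives of $\mathcal L$ and $b$ an alternative of $\mathcal R$. If $a$ and $a'$ lie in different chains, at most one of them is in $\alpha''$, so $b$ is never first in the triple. Suppose instead that $a$ comes before $a'$ in the same chain. Whenever $b$ precedes $a$, both $a$ and $a'$ lie in $\alpha''$, in this order. So $a$ is never last. Triples with two alternatives of $\mathcal R$ are treated dually.

A merge determines $\alpha$ and $\beta$, and this pair has $\binom{\tl\alpha+\hd\beta}{\tl\alpha}$ merges. The size now follows from \eqref{eq:vdm}. For blocks, let $\alpha$ and $\beta$ be the sorted orders starting with chain $c$ and take $W=\beta'\alpha''$. This gives the sorted order of the join starting with chain $c$.
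\end{proof}

Let $\mathcal D_2=\{12,21\}$, with one alternative in each chain, and put $\mathcal D_{2n}=\mathcal D_n\vee\mathcal D_n$ for $n=2,4,8,\dots$, using disjoint copies. These are the balanced alternating spin domains of \cite{spin}. Write $d_n=|\mathcal D_n|$. We shall use the following result.

\begin{theorem}[{\cite[Theorem 4.1]{spin}}]\label{thm:spin}
As $n\to\infty$ through powers of two, $d_n/\Lambda^n\to A$, where
\[
2.2348803163<\Lambda<2.2348803164,\qquad 0.237614<A<0.237615 .
\]
\end{theorem}

We also need the blocks $\mathcal D_6=\mathcal D_4\vee\mathcal D_2$, $\mathcal D_{10}=\mathcal D_6\vee\mathcal D_4$ and $\mathcal D_{12}=\mathcal D_8\vee\mathcal D_4$.

\subsection{The operator of a block}
Let $S$ be multiplication by $z$ on $\ell^2$, and put $Z=I+S$ and $U_m=SZ^m$ for $m\ge0$. The adjoint $U_m^*$ sends a polynomial $p$ to the polynomial part of $\zeta^mp/z^{m+1}$. Expanding $z^{-m-1}=(\zeta-1)^{-m-1}$ in powers of $1/\zeta$ gives
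\begin{equation}\label{eq:U}
U_m^*\zeta^k=\sum_{i=1}^k\binom{m+k-i}{m}\zeta^{i-1}.
\end{equation}
For an $m$-block $\mathcal M$ we define the bounded operators
\[
B_{\mathcal M}=\sum_{\alpha\in\mathcal M}\zeta^{\hd\alpha}\otimes\zeta^{\tl\alpha},
\qquad T_{\mathcal M}=B_{\mathcal M}+U_mU_m^* .
\]
Note that $T_{\mathcal M}1=p_{\mathcal M}$. We abbreviate $T_{\mathcal D_n}$ to $T_n$ and $p_{\mathcal D_n}$ to $q_n$.

\begin{prop}\label{prop:T}
If $\mathcal M$ is an $m$-block and $\mathcal R$ is a chained domain, then $p_{\mathcal M\vee\mathcal R}=T_{\mathcal M}\,p_{\mathcal R}$.
\end{prop}
\begin{proof}
Fix $\beta\in\mathcal R$ with $\hd\beta=k$. Let $\gamma$ range over the merges of $\beta$ with all $\alpha\in\mathcal M$. By \eqref{eq:vdm}, the sum of $\zeta^{\hd\alpha}$ over these merges is $B_{\mathcal M}\zeta^k$. It remains to sum $\zeta^{\hd\gamma}-\zeta^{\hd\alpha}$.

If $\alpha$ is not sorted, some alternative lies between its head and its tail, and so $\hd\gamma=\hd\alpha$. The same equality holds if $k=0$, or if the heads of $\alpha$ and $\beta$ lie in chains with different numbers. For $k\ge1$ this leaves exactly one sorted order $\alpha$. For that order $\hd\gamma=m+r$, where $r$ is the number of alternatives of $\mathcal R$ at the start of $W$. Hence
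\begin{equation}\label{eq:diff}
\zeta^{\hd\gamma}-\zeta^{\hd\alpha}=U_m(1+\zeta+\dots+\zeta^{r-1}).
\end{equation}
For $1\le i\le k$ there are $\binom{m+k-i}{m}$ shuffles with $r\ge i$. By \eqref{eq:U}, the differences add up to $U_mU_m^*\zeta^k$. Summing over $\beta$ completes the proof.
\end{proof}

The count behind the next identity is the one in \cite[Proposition 4.2]{spin}, extended to blocks of unequal size. The point of the present form is that, for equal sizes, the correction term is positive semidefinite.

\begin{prop}\label{prop:rec}
If $\mathcal M$ is an $m$-block and $\mathcal M'$ is an $m'$-block, then
\[
T_{\mathcal M\vee\mathcal M'}=T_{\mathcal M}T_{\mathcal M'}+U_mC_{m,m'}U_{m'}^*,
\quad\text{where}\quad
C_{m,m'}=\sum_{i=1}^{m'}\sum_{j=1}^{m}\binom{m+m'-i-j}{m-j}\,\zeta^{i-1}\otimes\zeta^{j-1}.
\]
\end{prop}
\begin{proof}
Write $B,B',U,U',C$ for $B_{\mathcal M},B_{\mathcal M'},U_m,U_{m'},C_{m,m'}$. For a merge $\gamma$ of $\alpha$ and $\beta$, put $\delta=\zeta^{\hd\gamma}-\zeta^{\hd\alpha}$ and $\delta'=\zeta^{\tl\gamma}-\zeta^{\tl\beta}$. We expand
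\[
B_{\mathcal M\vee\mathcal M'}=\sum_\gamma(\zeta^{\hd\alpha}+\delta)\otimes(\zeta^{\tl\beta}+\delta').
\]
By the previous proof and its dual, the three terms with at most one difference sum to $BB'$, $UU^*B'$ and $BU'U'^*$. The term $\delta\otimes\delta'$ vanishes unless $\alpha$ and $\beta$ are both sorted and start with chains of the same number. There are two such pairs. For each of them, $\binom{m+m'-i-j}{m-j}$ shuffles start with at least $i$ alternatives of $\mathcal M'$ and end with at least $j$ alternatives of $\mathcal M$. So \eqref{eq:diff} and its dual give
\begin{equation}\label{eq:B}
B_{\mathcal M\vee\mathcal M'}=BB'+UU^*B'+BU'U'^*+2\,UCU'^* .
\end{equation}

Next, $Z^*Z-ZZ^*=1\otimes1$ and $Z^*1=1$. Therefore
\[
Z^*Z^{m'}-Z^{m'}Z^*=(1+\zeta+\dots+\zeta^{m'-1})\otimes1=(S^*\zeta^{m'})\otimes 1 ,
\]
and, using \eqref{eq:U},
\[
(Z^*)^mZ^{m'}-Z^{m'}(Z^*)^m=\sum_{j=1}^m(U_{m-j}^*\zeta^{m'})\otimes\zeta^{j-1}=C .
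\]
Since $U^*U'=(Z^*)^mZ^{m'}$, it follows that $UU^*U'U'^*=U_{m+m'}U_{m+m'}^*+UCU'^*$. Expanding $T_{\mathcal M}T_{\mathcal M'}$ and comparing with \eqref{eq:B} proves the identity.
\end{proof}

\begin{prop}\label{prop:contr}
Let $n\ge2$ be a power of two. Then $T_n$ is self-adjoint and positive semidefinite, $\|q_n\|^2=d_{2n}$, and $\|T_n\|\le\Lambda^n$.
\end{prop}
\begin{proof}
The operator $T_2=2\,\zeta\otimes\zeta+U_1U_1^*$ is positive semidefinite. By \eqref{eq:vdm}, the coefficients in $C_{m,m}$ form the Gram matrix of $\zeta^{m-1},\dots,\zeta^0$, so $C_{m,m}$ is positive semidefinite too. Proposition~\ref{prop:rec} now gives the first claim by induction. It follows that $d_{2n}=\ip{1}{T_nq_n}=\ip{T_n1}{q_n}=\|q_n\|^2$.

All operators in Proposition~\ref{prop:rec} have non-negative entries in the basis $1,z,z^2,\dots$. Hence $T_n^{N/n}\le T_N$ entrywise for every power of two $N\ge n$. Let $p$ be a polynomial of norm $1$. For $r\ge 1$, the polynomial $T_n^r1$ is the head polynomial of an $(rn/2)$-block, so its coefficients are positive up to degree $rn/2$. We may therefore fix $r$ and $c>0$ such that each coefficient of $p$ is bounded in absolute value by the corresponding coefficient of $c\,T_n^r1$. For large $N$ and $k=N/n-r$ we get
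\[
\|T_np\|^k\le\|T_n^kp\|\le c\,\|T_n^{N/n}1\|\le c\,\|q_N\|=c\sqrt{d_{2N}} .
\]
The first step is Jensen's inequality for the spectral measure of $p$. Taking $k$th roots and letting $N\to\infty$, Theorem~\ref{thm:spin} gives $\|T_np\|\le\Lambda^n$. Polynomials are dense in $\ell^2$, so the last claim follows.
\end{proof}

%-----------------------------------------------------------
\section{Results}
\label{sec:results}
\subsection{The end pieces}
We describe small domains by their prefix sets, as is done for tiling domains in \cite{DKK}. A family $\mathcal F$ of sets \emph{shatters} a triple if its members intersect the triple in all eight possible ways. The connection between shattering and Condorcet domains goes back to \cite{Raz}.

\begin{lemma}\label{lem:flip}
Let $\mathcal F$ be a family of subsets of $X$ which contains $\emptyset$ and $X$ and shatters no triple.
\begin{enumerate}
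\item The orders whose prefix sets all lie in $\mathcal F$, if there are any, form a peak-pit domain.
\item Let $V\subseteq X$, $v\in V$ and $u\in X\setminus V$. Suppose that $V\setminus\{v\}$ and $V\cup\{u\}$ lie in $\mathcal F$, and that no member of $\mathcal F$ contains $v$ without $u$. Then $\mathcal F\cup\{V\}$ shatters no triple.
\end{enumerate}
\end{lemma}
\begin{proof}
On any triple, some intersection of size one or two is missing. If it is a singleton, that alternative is never first. If it is a pair, the third alternative is never last. This proves the first part.

A triple which avoids $v$ or $u$ meets $V$ in the same way as it meets $V\setminus\{v\}$ or $V\cup\{u\}$, so it does not become shattered. Shattering a triple which contains both $u$ and $v$ requires two sets containing $v$ without $u$, and there is only one.
\end{proof}

Take two chains $12\cdots$ and $ab\cdots$. The \emph{grid} consists of the unions of an initial segment of the first chain and an initial segment of the second. It shatters no triple, because every triple has two members in one chain. To the grid we add the sets in Table~\ref{tab:ends}, from left to right. Each set satisfies the hypothesis of Lemma~\ref{lem:flip}(2) with the pair $[uv]$ printed after it. This defines chained domains $\mathcal E_4,\dots,\mathcal E_8$.

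\begin{table}[H]
\centering
\caption{The basic end pieces. The index of $\mathcal E_k$ is its number of alternatives.}
\label{tab:ends}
\begin{tabular}{cll}
\toprule
 & \textbf{Chains} & \textbf{Sets added to the grid}\\
\midrule
$\mathcal E_4$ & $12$, $ab$ & $2ab\,[12]$, $12b\,[ab]$\\
$\mathcal E_5$ & $123$, $ab$ & $2a\,[12]$, $13ab\,[23]$, $3ab\,[13]$, $123b\,[ab]$\\
$\mathcal E_6$ & $123$, $abc$ & $2a\,[12]$, $13abc\,[23]$, $3abc\,[13]$, $1b\,[ab]$, $123ac\,[bc]$, $123c\,[ac]$\\
$\mathcal E_7$ & $1234$, $abc$ & $2a\,[12]$, $23a\,[13]$, $124abc\,[34]$, $14abc\,[24]$, $4abc\,[14]$, $134abc\,[23]$,\\
 & & $1b\,[ab]$, $1234ac\,[bc]$, $1234c\,[ac]$\\
$\mathcal E_8$ & $1234$, $abcd$ & $2a\,[12]$, $13ab\,[23]$, $3ab\,[13]$, $124abcd\,[34]$, $14abcd\,[24]$, $4abcd\,[14]$,\\
 & & $1b\,[ab]$, $12ac\,[bc]$, $12c\,[ac]$, $1234abd\,[cd]$, $1234ad\,[bd]$, $1234d\,[ad]$\\
\bottomrule
\end{tabular}
\end{table}

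For $k=10,12,14,16,18$ we put $\mathcal E_k=\mathcal D_{k-6}\vee\mathcal E_6$. Let $e_k$ be the head polynomial of $\mathcal E_k$. For $k\le8$ it is found by counting paths in the families above. The other polynomials in Table~\ref{tab:poly} then follow from Propositions~\ref{prop:T} and~\ref{prop:rec}. Appendix~A gives the details.

\begin{table}[H]
\centering
\caption{Coefficients of the head polynomials, starting with the constant term.}
\label{tab:poly}
\begin{tabular}{cl}
\toprule
$e_4$ & $8,\ 12,\ 4$\\
$e_5$ & $17,\ 26,\ 11,\ 2$\\
$e_6$ & $38,\ 58,\ 26,\ 6$\\
$e_7$ & $81,\ 126,\ 64,\ 22,\ 3$\\
$e_8$ & $182,\ 280,\ 136,\ 46,\ 8$\\
$e_{10}$ & $936,\ 1412,\ 630,\ 198,\ 50,\ 6$\\
$e_{12}$ & $4528,\ 6994,\ 3410,\ 1192,\ 304,\ 62,\ 6$\\
$e_{14}$ & $22868,\ 35174,\ 17178,\ 6522,\ 2016,\ 434,\ 74,\ 6$\\
$e_{16}$ & $110688,\ 172560,\ 88776,\ 36234,\ 11978,\ 3156,\ 588,\ 86,\ 6$\\
$e_{18}$ & $559316,\ 864140,\ 434746,\ 182990,\ 69442,\ 20366,\ 4666,\ 766,\ 98,\ 6$\\
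\midrule
$q_{16}$ & $95216,\ 145586,\ 69506,\ 25338,\ 7522,\ 1578,\ 290,\ 34,\ 2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{New domains for $15\le n\le 25$}
By Proposition~\ref{prop:join}, $\overline{\mathcal E_k}\vee\mathcal E_l$ is a peak-pit domain of size $\ip{e_k}{e_l}$ on $k+l$ alternatives. The pieces $\mathcal E_4,\dots,\mathcal E_7$ give the sizes $224$, $492$, $1104$, $2452$, $5520$, $12182$ and $27026$ for $8\le n\le14$. These are exactly the sizes listed in \cite{KMRZ}, which guided our choice of the pieces. We have not checked whether the domains are isomorphic to those found there. From $n=15$ on, our domains are larger.

\begin{theorem}\label{thm:small}
For each $15\le n\le25$ there is a peak-pit Condorcet domain on $n$ alternatives whose size is the bold entry in Table~\ref{tab:summary}.
\end{theorem}
\begin{proof}
Take $\overline{\mathcal E_k}\vee\mathcal E_l$ with the pair $(k,l)$ given in that table, and compute $\ip{e_k}{e_l}$ from Table~\ref{tab:poly}.
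\end{proof}

%-----------------------------------------------------------
\section{New Asymptotic Lower Bounds}
\label{sec:asym}
To reach an arbitrary $n$ we insert balanced spin domains on $16,32,64,\dots$ alternatives between two end pieces. The number of insertions is unbounded, so we need an estimate for their combined cost. We obtain it by comparing with the balanced domains themselves, for which Theorem~\ref{thm:spin} gives the cost.

For $k\ge0$ put $P_k=T_{2^{k+4}}/\Lambda^{2^{k+4}}$. By Proposition~\ref{prop:contr}, $P_k$ is self-adjoint with spectrum in $[0,1]$. For $c=(c_0,\dots,c_K)\in\{1,2\}^{K+1}$ define
\[
\Gamma_c=P_K^{c_K}\cdots P_0^{c_0},\qquad L_c(x)=\bigl(\|x\|^2-\|\Gamma_cx\|^2\bigr)^{1/2}.
\]
Since $I-\Gamma_c^*\Gamma_c$ is positive semidefinite, $L_c$ is a seminorm, and $L_c(x)\le\|x\|$. We write $\Gamma$ and $L$ when all $K+1$ entries of $c$ equal $1$.

\begin{lemma}\label{lem:tele}
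Let $c\in\{1,2\}^{K+1}$ and let $x,y\in\ell^2$. Put $x_0=x$, $y_0=y$, $x_{k+1}=P_kx_k$ and $y_{k+1}=P_k^{c_k}y_k$. If $1\le s\le 1+c_K$ is an integer, then
\[
\ip{x}{y}-\ip{x_K}{P_K^{s}y_K}\le\sqrt{9/8}\;L(x)L_c(y).
\]
\end{lemma}
\begin{proof}
For $t\in[0,1]$, $a\in\{1,2\}$ and $1\le j\le1+a$ we have
\[
(1-t^j)^2\le\tfrac98(1-t^2)(1-t^{2a}).
\]
This is clear for $j\le2$. For $j=3$ and $a=2$ it follows from
\[
9(1-t^2)(1-t^4)-8(1-t^3)^2=(1-t)^4(1+4t+t^2).
\]
By the spectral theorem and the Cauchy--Schwarz inequality, for $1\le j\le 1+c_k$,
\[
\ip{x_k}{(I-P_k^j)y_k}\le\sqrt{9/8}\,\bigl(\|x_k\|^2-\|x_{k+1}\|^2\bigr)^{1/2}\bigl(\|y_k\|^2-\|y_{k+1}\|^2\bigr)^{1/2}.
\]
Use this with $j=1+c_k$ for $k<K$ and with $j=s$ for $k=K$, and sum over $k$. The left-hand sides telescope to $\ip{x}{y}-\ip{x_K}{P_K^sy_K}$. A second application of Cauchy--Schwarz bounds the sum of the right-hand sides by $\sqrt{9/8}\,L(x)L_c(y)$.
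\end{proof}

\begin{lemma}\label{lem:ref}
Let $\sigma=0.0643$. If $x\ne0$ makes the angle $\theta$ with $q_{16}$, then for every $K$ and every $c$,
\[
L(x)\le\|x\|(\sin\theta+\sigma),\qquad L_c(x)\le\|x\|(\sin\theta+\sqrt2\,\sigma).
\]
\end{lemma}
\begin{proof}
Let $q=q_{16}/\Lambda^{16}$. Since $T_Nq_N=q_{2N}$, we have $\Gamma q=q_N/\Lambda^N$ with $N=2^{K+5}$, and this vector has squared norm $d_{2N}/\Lambda^{2N}$. The $P_k$ are contractions, so these numbers do not increase with $K$. By Theorem~\ref{thm:spin} they are therefore at least $A$. Table~\ref{tab:poly} gives $\|q_{16}\|^2=35793624160$, and so $\|q\|^2<0.2386$. Hence
\[
\frac{L(q)^2}{\|q\|^2}\le1-\frac{0.237614}{0.2386}<\sigma^2 .
\]

Next apply Lemma~\ref{lem:tele} with $x=y=q$ and $s=1+c_K$. Since $2\ip{\Gamma q}{\Gamma_cq}\le\|\Gamma q\|^2+\|\Gamma_cq\|^2$, we obtain
\[
L(q)^2+L_c(q)^2\le 2\bigl(\|q\|^2-\ip{\Gamma q}{\Gamma_cq}\bigr)\le\frac{3}{\sqrt2}\,L(q)L_c(q).
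\]
This says that $\bigl(L_c(q)-\sqrt2L(q)\bigr)\bigl(L_c(q)-L(q)/\sqrt2\bigr)\le0$, so $L_c(q)\le\sqrt2\,L(q)$.

Finally, split $x$ into a multiple of $q$, of norm at most $\|x\|$, and a vector orthogonal to $q$, of norm $\|x\|\sin\theta$. The triangle inequality for $L$ and $L_c$ gives the two bounds.
\end{proof}

Let $\theta_k$ be the angle between $e_k$ and $q_{16}$, and put
\[
u_k=\frac{\|e_k\|}{\Lambda^k}(\sin\theta_k+\sigma),\qquad
w_k=\sqrt{9/8}\;\frac{\|e_k\|}{\Lambda^k}(\sin\theta_k+\sqrt2\,\sigma).
\]

\begin{prop}\label{prop:insert}
Let $\mathcal E_k$ and $\mathcal E_l$ be end pieces and let $n=k+l+16N$ with $N\ge0$. Then
\[
\frac{h(n)}{\Lambda^n}\ge\frac{\ip{e_k}{e_l}}{\Lambda^{k+l}}-u_kw_l .
\]
\end{prop}
\begin{proof}
The case $N=0$ follows from Proposition~\ref{prop:join}. Every $N\ge1$ can be written as
\[
N=\sum_{j=0}^{K-1}(1+c_j)2^j+s2^K,\qquad c_j\in\{1,2\},\quad s\in\{1,2,3\}.
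\]
Indeed, for $N\le3$ take $K=0$. Otherwise subtract $2$ or $3$ to get an even number, halve it, and use induction. Put $c_K=\max(1,s-1)$, $x=e_k/\Lambda^k$ and $y=e_l/\Lambda^l$. In the notation of Lemma~\ref{lem:tele},
\begin{equation}\label{eq:word}
\ip{x_K}{P_K^sy_K}=\ip{x}{P_0\cdots P_{K-1}P_K^sP_{K-1}^{c_{K-1}}\cdots P_0^{c_0}\,y}.
\end{equation}
Start with $\mathcal E_l$ and read this product from right to left. For each factor $P_j$, join a new copy of $\mathcal D_{2^{j+4}}$ on the left. Then join $\overline{\mathcal E_k}$ on the left. By Propositions~\ref{prop:join} and~\ref{prop:T}, the result is a peak-pit domain on $n$ alternatives, and its size is $\Lambda^n$ times \eqref{eq:word}. By Lemmas~\ref{lem:tele} and~\ref{lem:ref}, the value of \eqref{eq:word} is at least $\ip{x}{y}-u_kw_l$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $n\ge1$ we have $f(n)\ge h(n)\ge0.34\,\Lambda^n$.
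\end{theorem}
\begin{proof}
For $n\le9$ the domains of Fishburn's alternating scheme \cite{Fish96} suffice. They are peak-pit, and their sizes $1,2,4,9,20,45,100,222,488$ all exceed $0.35\,\Lambda^n$.

Every $n\ge10$ has the form $r+16N$ with $10\le r\le25$ and $N\ge0$. Table~\ref{tab:angles} gives upper bounds for $u_k$ and $w_k$, computed from Table~\ref{tab:poly}. For each $r$, Table~\ref{tab:cases} gives a pair with $k+l=r$ for which the bound of Proposition~\ref{prop:insert} exceeds $0.34$.
\end{proof}

\begin{table}[H]
\centering
\caption{Norms and angles. Integers are exact and decimals are upper bounds. A dash marks a value which is not needed.}
\label{tab:angles}
\begin{tabular}{crrcccc}
\toprule
$k$ & $\|e_k\|^2$ & $\ip{e_k}{q_{16}}$ & $\|e_k\|/\Lambda^k$ & $\sin\theta_k$ & $u_k$ & $w_k$\\
\midrule
4 & 224 & 2786784 & 0.6000 & 0.1772 & 0.1449 & --\\
5 & 1090 & 6219150 & 0.5922 & 0.0930 & 0.0932 & --\\
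6 & 5520 & 14021380 & 0.5963 & 0.0705 & 0.0804 & 0.1022\\
7 & 27026 & 31084718 & 0.5904 & 0.0338 & 0.0580 & 0.0782\\
8 & 132200 & 68771932 & 0.5843 & 0.0223 & -- & 0.0703\\
10 & 3308480 & 343880880 & 0.5852 & 0.0378 & -- & 0.0800\\
12 & 82564080 & 1718971152 & 0.5853 & 0.0118 & -- & 0.0639\\
14 & 2102033992 & 8673340824 & 0.5913 & 0.0130 & -- & 0.0653\\
16 & 51376653872 & 42845402656 & 0.5853 & 0.0420 & -- & 0.0826\\
18 & 1287321085344 & 214472434044 & 0.5866 & 0.0416 & -- & 0.0826\\
\bottomrule
\end{tabular}
\end{table}

\begin{table}[H]
\centering
\caption{The sixteen residue classes. The last column is a lower bound for $h(n)/\Lambda^n$, valid for all $n=r+16N$ with $N\ge0$.}
\label{tab:cases}
\begin{tabular}{ccrccc}
\toprule
$r$ & $(k,l)$ & $\ip{e_k}{e_l}$ & $\ip{e_k}{e_l}/\Lambda^r\ge$ & $u_kw_l\le$ & \textbf{Bound}\\
\midrule
10 & $(4,6)$ & 1104 & 0.3551 & 0.0149 & 0.3402\\
11 & $(5,6)$ & 2452 & 0.3529 & 0.0096 & 0.3433\\
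12 & $(6,6)$ & 5520 & 0.3555 & 0.0083 & 0.3472\\
13 & $(7,6)$ & 12182 & 0.3510 & 0.0060 & 0.3450\\
14 & $(7,7)$ & 27026 & 0.3485 & 0.0046 & 0.3439\\
15 & $(7,8)$ & 59762 & 0.3448 & 0.0041 & 0.3407\\
16 & $(6,10)$ & 135032 & 0.3486 & 0.0065 & 0.3421\\
17 & $(7,10)$ & 298554 & 0.3449 & 0.0047 & 0.3402\\
18 & $(6,12)$ & 673528 & 0.3481 & 0.0052 & 0.3429\\
19 & $(5,14)$ & 1505282 & 0.3481 & 0.0061 & 0.3420\\
20 & $(6,14)$ & 3394836 & 0.3513 & 0.0053 & 0.3460\\
21 & $(7,14)$ & 7533156 & 0.3488 & 0.0038 & 0.3450\\
22 & $(6,16)$ & 16740204 & 0.3468 & 0.0067 & 0.3401\\
23 & $(7,16)$ & 37223034 & 0.3451 & 0.0048 & 0.3403\\
24 & $(6,18)$ & 83775464 & 0.3475 & 0.0067 & 0.3408\\
25 & $(7,18)$ & 186244086 & 0.3457 & 0.0048 & 0.3409\\
\bottomrule
\end{tabular}
\end{table}

%-----------------------------------------------------------
\section{Summary of Bounds}
\label{sec:summary}
Table~\ref{tab:summary} compares our domains with the largest earlier ones of which we are aware. For $n\ge 26$ the bounds are given by the last column of Table~\ref{tab:cases}.

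\begin{table}[H]
\centering
\caption{Lower bounds for $f(n)$. The new values, which also bound $h(n)$, are in bold.}
\label{tab:summary}
\begin{tabular}{crrrc}
\toprule
$n$ & \textbf{Fishburn} & \textbf{Bound from \cite{KMRZ}} & \textbf{New bound} & $(k,l)$\\
\midrule
15 & 49704 & 59430 & \textbf{59950} & $(5,10)$\\
16 & 105884 & 131536 & \textbf{135032} & $(6,10)$\\
17 & 224720 & 292015 & \textbf{298714} & $(5,12)$\\
18 & 475773 & 649079 & \textbf{673744} & $(4,14)$\\
19 & 1004212 & 1432836 & \textbf{1505282} & $(5,14)$\\
20 & 2115186 & 3155366 & \textbf{3394836} & $(6,14)$\\
21 & 4443896 & 6674931 & \textbf{7533156} & $(7,14)$\\
22 & 9319702 & 15037178 & \textbf{16740204} & $(6,16)$\\
23 & 19503224 & 33162136 & \textbf{37223034} & $(7,16)$\\
24 & 40750884 & 73279872 & \textbf{83775464} & $(6,18)$\\
25 & 84990640 & 160316046 & \textbf{186244086} & $(7,18)$\\
\bottomrule
\end{tabular}
\end{table}

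Combining Theorem~\ref{thm:main} with \eqref{eq:fish} gives the following alternative.

\begin{observation}
Either $\lambda>\Lambda$, or $0.34\,\Lambda^n\le h(n)\le f(n)\le0.448\,\Lambda^n$ for all $n\ge1$. In the second case our domains are within a factor $1.32$ of the maximum for every $n$.
\end{observation}

Our method does not decide between the two cases. By Proposition~\ref{prop:contr}, inserting balanced spin domains between two fixed end pieces can never give more than a constant multiple of $\Lambda^n$ orders.

\begin{problem}
Is there an $m$-block $\mathcal M$ with $\|T_{\mathcal M}\|>\Lambda^{2m}$?
\end{problem}

\begin{problem}
Determine $\inf_{n\ge1} h(n)/\Lambda^n$. It lies between $0.34$ and $h(3)/\Lambda^3=0.358\ldots$.
\end{problem}

%-----------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{AJ84}
J.M. Abello and C.R. Johnson.
\newblock How large are transitive simple majority domains?
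\newblock {\em SIAM Journal on Algebraic Discrete Methods}, 5(4):603--618, 1984.

\bibitem{black}
D.~Black.
\newblock On the rationale of group decision-making.
\newblock {\em Journal of Political Economy}, 56(1):23--34, 1948.

\bibitem{Con85}
Marquis de~Condorcet.
\newblock {\em Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}.
\newblock Paris, 1785.

\bibitem{DKK}
V.I. Danilov, A.V. Karzanov, and G.A. Koshevoy.
\newblock Condorcet domains of tiling type.
\newblock {\em Discrete Applied Mathematics}, 160:933--940, 2012.

\bibitem{Fish96}
P.C. Fishburn.
\newblock Acyclic sets of linear orders.
\newblock {\em Social Choice and Welfare}, 14(1):113--124, 1996.

\bibitem{Fish96b}
P.C. Fishburn.
\newblock Decision theory and discrete mathematics.
\newblock {\em Discrete Applied Mathematics}, 68(3):209--221, 1996.

\bibitem{spin}
A.~Karpov, K.~Markstr\"om, P.~Moros, S.~Riis, and B.~Zhou.
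\newblock Spin recurrences and the asymptotic growth of Condorcet domains.
\newblock arXiv:2612.32241, 2026.

\bibitem{coherent}
A.~Karpov, K.~Markstr\"om, S.~Riis, and B.~Zhou.
\newblock Coherent domains and improved lower bounds for the maximum size of Condorcet domains.
\newblock {\em Discrete Applied Mathematics}, 370:57--70, 2025.

\bibitem{KMRZ}
A.~Karpov, K.~Markstr\"om, S.~Riis, and B.~Zhou.
\newblock Improved lower bounds for the maximum size of Condorcet domains.
\newblock arXiv:2601.07336, 2026.

\bibitem{KS}
A.~Karpov and A.~Slinko.
\newblock Constructing large peak-pit Condorcet domains.
\newblock {\em Theory and Decision}, 94(1):97--120, 2023.

\bibitem{LMR}
C.~Leedham-Green, K.~Markstr\"om, and S.~Riis.
\newblock The largest Condorcet domain on 8 alternatives.
\newblock {\em Social Choice and Welfare}, 62:109--116, 2024.

\bibitem{PS}
C.~Puppe and A.~Slinko.
\newblock Maximal Condorcet domains. A further progress report.
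\newblock {\em Games and Economic Behavior}, 145:426--450, 2024.

\bibitem{Raz}
R.~Raz.
\newblock VC-dimension of sets of permutations.
\newblock {\em Combinatorica}, 20, 2000.

\bibitem{Sen}
A.K. Sen.
\newblock A possibility theorem on majority decisions.
\newblock {\em Econometrica}, 34(2):491--499, 1966.

\end{thebibliography}

%-----------------------------------------------------------
\section*{Appendix A}
\paragraph{The basic end pieces.}
For a set $V$ in one of the families of Table~\ref{tab:ends}, let $G(V)$ count the ways of reaching $X$ from $V$ by adding one alternative at a time within the family. Thus $G(X)=1$, and otherwise $G(V)$ is the sum of $G$ over the members which extend $V$ by one alternative. The arrays below give $G$ on the grids of $\mathcal E_4,\dots,\mathcal E_8$. The empty set is at the top left, the first chain runs to the right and the second runs down.
\[
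\begin{pmatrix}8&4&2\\4&2&1\\2&1&1\end{pmatrix}\qquad
\begin{pmatrix}17&8&4&2\\9&4&2&1\\3&2&1&1\end{pmatrix}\qquad
\begin{pmatrix}38&19&7&3\\19&8&4&2\\7&4&2&1\\3&2&1&1\end{pmatrix}
\]
\[
\begin{pmatrix}81&39&15&7&3\\42&16&8&4&2\\14&8&4&2&1\\6&4&2&1&1\end{pmatrix}\qquad
\begin{pmatrix}182&91&34&11&4\\91&38&19&7&3\\34&19&8&4&2\\11&7&4&2&1\\4&3&2&1&1\end{pmatrix}
\]
The number $b_j$ in \eqref{eq:head} is the sum of the entries $j$ steps from the corner in the first row and in the first column. For example, $e_7=81+z(81+29\zeta+13\zeta^2+3\zeta^3)$.

\paragraph{The longer end pieces.}
For $p=(p_0,p_1,\dots)$ we have $U_1^*p=(p_1+p_2,\,p_2+p_3,\dots)$, and
\[
T_2p=2(p_0+p_1)\zeta+z\zeta\,U_1^*p,\qquad T_4p=T_2^2p+(p_1+p_2)z\zeta .
\]
This gives $e_{10}=T_4e_6$, $q_4=(8,10,2)$ and $q_8=T_4q_4=(168,242,90,18,2)$. Proposition~\ref{prop:rec} then gives
\begin{align*}
e_{12}&=T_4T_2e_6+200z\zeta^2, &
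e_{14}&=T_4e_{10}+z\zeta^2(656+270z),\\
e_{16}&=T_6e_{10}+z\zeta^3(1322+468z), &
e_{18}&=T_8e_{10}+z\zeta^4(2286+716z),\\
q_{16}&=T_4^2q_8+z\zeta^2(2456+1008z),
\end{align*}
where
\begin{align*}
T_4T_2e_6&=(4528,6794,3010,992,304,62,6),\\
T_4e_{10}&=(22868,34518,15596,5326,1746,434,74,6),\\
T_6e_{10}&=T_4T_2e_{10}+4912z\zeta^2\\
&=(110688,171238,84342,30864,9252,2688,588,86,6),\\
T_8e_{10}&=T_4^2e_{10}+z\zeta^2(16502+6816z)\\
&=(559316,861854,424886,166410,56002,15216,3950,766,98,6),\\
T_4^2q_8&=(95216,143130,63586,20866,6514,1578,290,34,2).
\end{align*}

\end{document}
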